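# On the existence of copula-based two-part models for semicontinuous outcomes with several covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A copula-based two-part model describes a semicontinuous outcome by one copula for the occurrence of a positive value and another for its magnitude. It is shown that, with two or more dependent covariates, the usual choices of these copulas contradict each other. The main result does not depend on the link function. If the covariates have an elliptical copula both in the population and among the positive responses, then, under a mild tail condition, a positive monotone occurrence probability must be constant. The Archimedean copulas that can serve in both parts are classified completely. Apart from trivial cases, they are frailty copulas given by an explicit infinite product, and each admits exactly one proportion of zeros. None of the 49 ordered pairs of seven standard families gives a model in which occurrence depends on the covariates.

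## 1 Introduction

Semicontinuous outcomes, such as medical costs and insurance losses, have an atom at zero and are continuous on the positive half-line. They are commonly analyzed in two parts, one for whether the outcome is positive and one for its size. In classical two-part models these components can be chosen freely, since any two choices combine into a valid distribution.

Copulas have been used for each component. Mesfioui et al. (2023) derived binary regression links from copulas, while Kraus and Czado (2017) and Rémillard et al. (2017) developed copula-based quantile regression. Lyu et al. (2026) combined the two ideas. In their model a copula $C$ joins the indicator of a positive response to $d$ covariates, and a copula $D$ joins the positive response to the same covariates. The two copulas are selected and fitted separately. The model and its consistency theorem are stated for general $d$, and the numerical work has $d=1$.

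Unlike a link function, however, a copula also specifies how the covariates depend on one another. The model does this twice, once through $C$ and once through $D$. This raises a question that appears not to have been asked: for which pairs $(C,D)$ is there any distribution satisfying the model?

The closest earlier work concerns copulas under particular forms of conditioning. The Gaussian, Student and Clayton families are closed under conditioning on the value of a coordinate (Mesfioui and Quessy, 2008; Stöber et al., 2013). The Clayton copula is invariant under right truncation (Oakes, 2005), and the Frank and Ali–Mikhail–Haq families are closed under it (Hofert, 2021). Joe and Li (2019) found tail asymmetry in skew-elliptical laws, which arise from one specific selection mechanism. Derumigny et al. (2023) test whether copulas given different events coincide. These results do not decide whether some selection mechanism can carry one elliptical copula to another, or which Archimedean copulas are reproduced among the positive responses.

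This paper settles the first question for positive monotone selection probabilities and elliptical copulas with regular tails. No smoothness or parametric form is imposed on the selection probability, and both the generator and the correlation matrix may change. The second question is settled for all Archimedean generators. We then answer the existence question for the standard families.

Section 2 formulates the problem and states the two main theorems. Section 3 treats the standard families, and Section 4 concludes. Proofs are collected in the Appendix.

## 2 Compatibility of the two parts

This section reduces the existence of the model to an identity between two covariate copulas. That identity is then examined in the elliptical and Archimedean classes.

### 2.1 Semicontinuous distributions and covariate copulas

Let $Y\ge0$ have an atom $p_0=P(Y=0)\in(0,1)$ and no other atoms, and put $q=1-p_0$ and $Z=\mathbb I(Y>0)$. Let $X=(X_1,\dots,X_d)^\top$ have continuous margins, and let $U$ be the vector of its probability integral transforms. The model of Lyu et al. (2026) makes two requirements.

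(a) $C$ is a copula of $(Z,X)$. Equivalently, $(Z,U)$ is distributed as $(\mathbb I(V>p_0),U)$ with $(V,U)\sim C$.

(b) $D$ is the copula of $(Y,X)$ given $Y>0$.

Call $(C,D)$ *compatible at $p_0$* if some distribution satisfies both. Write $K$ for the copula of $X$, $K^+$ for the copula of $X$ given $Y>0$, and
$$w(u)=P(Y>0\mid U=u)$$
for the occurrence probability. Under (a), $K=C(1,\cdot)$, and $K^+$ is the copula of the distribution function
$$P(U\le u\mid Y>0)=\{C(1,u)-C(p_0,u)\}/q. \tag{1}$$
Thus $C$ and $p_0$ determine $K^+$, and the pair is compatible if and only if
$$D(1,\cdot)=K^+. \tag{2}$$
Necessity follows from (b). For sufficiency, draw $(V,U)\sim C$, put $X=U$, and set $Y=0$ if $V\le p_0$. Otherwise draw $Y$ from the conditional law of the first coordinate of $D$ given that the others equal $G_1(U_1),\dots,G_d(U_d)$, where the $G_j$ are the margins of (1).

For $d=1$, Equation (2) always holds. From now on $d\ge2$.

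### 2.2 Elliptical copulas

A copula is called *regular elliptical* if it is the copula of a density
$$f(x)=\exp\{-\Lambda(\|x\|)\},\qquad \|x\|^2=x^\top\Omega x, \tag{3}$$
where $\Omega$ is positive definite, $\Lambda:(0,\infty)\to\mathbb R$ is continuous and is continuously differentiable for large $r$, and
$$\Lambda'(r)\to\kappa\in[0,\infty]\qquad(r\to\infty).$$
When $\kappa=\infty$, we also require $\Lambda'(r+a)/\Lambda'(r)\to1$ locally uniformly in $a$. The class contains the Student copulas ($\kappa=0$), the Laplace, hyperbolic and symmetric normal inverse Gaussian copulas ($0<\kappa<\infty$), the Gaussian copulas ($\kappa=\infty$), and all exponential power copulas.

Covariate $i$ is *isolated* if $\Omega_{ij}=0$ for all $j\ne i$. Equivalently, its Kendall's tau with every other covariate is zero.

**Assumption 2.1.**

(i) $K$ and $K^+$ are regular elliptical, possibly with different generators and different matrices.

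(ii) $w$ is positive on $(0,1)^d$ and, for each $j$, is either nondecreasing or nonincreasing in $u_j$ throughout $(0,1)^d$.

(iii) In the representation (3) of $K$, either $\kappa=0$ or no covariate is isolated.

Assumption 2.1 (ii) covers logistic and probit regression, monotone single-index models and monotone additive models, and it allows jumps. Assumption 2.1 (iii) concerns only the population copula and is automatic for Student copulas.

**Theorem 2.2.** *Let $d\ge2$. Under Assumption 2.1, $w\equiv q$. That is, the event $Y>0$ is independent of the covariates.*

*Proof.* See Appendix A.1. ∎

Consequently, when the covariates have such a copula, replacing $C$ by another nonconstant monotone link cannot make a regular elliptical model for the positive part correct.

Simple examples show the role of the hypotheses. If $X$ is Gaussian, the nonmonotone probability $\exp(-x^\top x)$ selects another Gaussian law. So does the monotone weight $\exp(b^\top x)$, which is unbounded and therefore not a probability. If the covariates are independent and $w$ is a product, they remain independent, so (iii) cannot be omitted. Finally, an equal mixture of two Gaussian classes with a common covariance matrix has a logistic $w$, and both $K$ and $K^+$ are radially symmetric. Radial symmetry alone is therefore not enough.

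### 2.3 Archimedean copulas

Let $C(v,u)=\psi\{\psi^{-1}(v)+\sum_j\psi^{-1}(u_j)\}$. Such a function is a copula exactly when the generator $\psi$ is $(d+1)$-monotone (McNeil and Nešlehová, 2009). Two generators give the same copula exactly when they differ by a rescaling of the argument (Genest and MacKay, 1986). If $\psi$ is the Laplace transform of a law $\mu$ on $(0,\infty)$, then $C$ is a *frailty copula* with frailty law $\mu$.

Put $h=\psi^{-1}(p_0)$. A calculation parallel to that of Hofert (2021) for right truncation shows that (1) equals $\psi_+\{\sum_j\psi^{-1}(u_j)\}$, where
$$\psi_+(t)=\{\psi(t)-\psi(t+h)\}/q. \tag{4}$$
Since $d+1\ge3$, the function $-\psi'$ is convex. Hence $\psi_+$ is convex and decreases from 1 to 0, and it has the same zeros as $\psi$. It follows that $K^+$ is Archimedean with generator $\psi_+$. By (2), an Archimedean $D$ with generator $\psi_D$ is compatible with $C$ if and only if
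$$q\,\psi_D(ct)=\psi(t)-\psi(t+h),\qquad t\ge0,\quad\text{for some }c>0. \tag{5}$$
An Archimedean positive part thus has no free dependence parameter. If $C$ has frailty law $\mu$, its unique Archimedean partner has frailty law $(1-e^{-hz})\mu(dz)/q$.

The next theorem determines when one copula can be used in both parts. It assumes neither a frailty representation nor a strict generator. For $c>1$, let
$$\Pi_c(z)=\prod_{k\ge1}\bigl(1-e^{-c^kz}\bigr),\qquad z>0.$$

**Theorem 2.3.** *Let $d\ge2$, let $C$ be Archimedean, and let $p_0\in(0,1)$. The following are equivalent.*

*(i) The pair $(C,C)$ is compatible at $p_0$, and $Z$ is not independent of $X$.*

*(ii) $C$ is a frailty copula with frailty law*
$$\mu(dz)=z^{-\alpha}\,\Pi_c(z)\,\sigma(dz), \tag{6}$$
*where $c>1$, $c^{-\alpha}=1-p_0$, and $\sigma$ is a locally finite measure on $(0,\infty)$ that is invariant under $z\mapsto cz$.*

*For every $c>1$, every nonzero such $\sigma$ can be normalized to make (6) a probability law. Moreover, if (i) holds, then $(C,C)$ is compatible at no other value of $p_0$.*

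*Proof.* See Appendix A.2. ∎

For example, $p_0=1/2$, $c=2$ and $\sigma(dz)\propto dz/z$ give the frailty density proportional to $z^{-2}\prod_{k\ge1}(1-e^{-2^kz})$.

Laws for which weighting amounts to rescaling have been studied before, chiefly for length bias (Vardi et al., 1981; Pakes, 1996; López-García, 2009). The passage from a frailty law to an invariant measure in our proof follows that tradition. The main additional step is to show that a frailty law must exist.

## 3 Standard copula families

This section applies the preceding results to the families most often fitted. By the *standard families* we mean the nonsingular Gaussian and Student copulas, together with the Clayton, Gumbel, Frank, Joe and Ali–Mikhail–Haq copulas with strictly positive dependence. The frailty laws of the last five are gamma, positive stable, logarithmic, Sibuya and geometric, respectively (Hofert, 2011).

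**Theorem 3.1.** *Let $d\ge2$, and let each of $C$ and $D$ belong to a standard family. If $C$ is Gaussian, assume that no covariate is isolated. If $(C,D)$ is compatible at $p_0$, then $Z$ is independent of $X$. If $C$ or $D$ belongs to one of the five Archimedean families, the pair is never compatible.*

*Proof.* See Appendix A.3. ∎

The mismatch need not disappear when zeros are rare. For a Clayton copula with parameter $\theta$, Equation (4) gives
$$\psi_+(t)=\{(1+t)^{-1/\theta}-(p_0^{-\theta}+t)^{-1/\theta}\}/q .$$
Among the positive responses, two covariates therefore have lower tail dependence coefficient $\lim_{t\to\infty}\psi_+(2t)/\psi_+(t)=2^{-1-1/\theta}$. This is half the population value, for every $p_0>0$.

Orientation matters, and rotated Archimedean copulas are outside Theorem 3.1. For the survival Clayton copula, the event $V>p_0$ is a right truncation of the underlying Clayton vector. The known truncation invariance then makes $(C,C)$ compatible at every $p_0$. In that case too, the second dependence parameter is fixed by the first.

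## 4 Concluding remarks

With several covariates, the two copulas of a two-part model cannot be chosen separately. In the setting of Theorem 3.1, a consistency theorem that assumes both copulas to be correct covers no distribution in which occurrence depends on the covariates. The single-covariate analyses of Lyu et al. (2026) are unaffected. Our results concern exact specification, and an incompatible pair may still be a useful approximation.

Some questions remain. First, one can obtain a valid model by keeping $C$ and building $D$ on the covariate margin prescribed by (1), and estimation under this constraint deserves study. Second, the bias of quantile estimates based on an incompatible pair has not been quantified. Finally, we do not know whether Theorem 2.2 holds for elliptical generators with bounded support or oscillating tails.

## Appendix: Proofs

### A.1 Proof of Theorem 2.2

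The plan is to show that the marginal transformations between the two elliptical laws are convex. This makes the lower tail of the selected law at least as heavy as its upper tail, whereas increasing selection has the opposite effect. Vector inequalities are coordinatewise, and $\mathbf 1=(1,\dots,1)^\top$.

**Step 0: the density identity.** Reflecting coordinates preserves the assumptions, so let $w$ be nondecreasing. Transform the margins so that $X$ has the density $f$ in (3), and regard $w$ as a function on $\mathbb R^d$. Replace $w(x)$ by $\lim_{t\downarrow0}w(x+t\mathbf 1)$. This changes $w$ at countably many points of each line parallel to $\mathbf 1$, hence on a null set, and makes it continuous from above.

Let $P^+$ be the law with density $wf/q$. Let $\tilde f(y)=\exp\{-\tilde\Lambda(\|y\|_*)\}$, with $\|y\|_*^2=y^\top\tilde\Omega y$ and $\tilde\Lambda'\to\tilde\kappa$, be the density defining $K^+$. The margins of both laws are equivalent to Lebesgue measure. The increasing maps $g_j$ carrying the margins of $P^+$ to those of $\tilde f$ are therefore locally absolutely continuous homeomorphisms of $\mathbb R$. The map $g=(g_1,\dots,g_d)$ carries $P^+$ to $\tilde f$.

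Put $m=g^{-1}(0)$, $a_j=\log g_j'$ and $\ell=\log(w/q)$. A change of variables gives, almost everywhere,
$$\ell(x)=\Lambda(\|x\|)-\tilde\Lambda(\|g(x)\|_*)+\sum_ja_j(x_j). \tag{7}$$
Restricting (7) to a generic line parallel to the $j$th axis shows that $a_j$ has a finite right-continuous version. With these versions, limits from above extend (7) to all $x\notin\{0,m\}$.

The function $\ell$ is finite, nondecreasing and bounded above. In particular,
$$\ell(r\xi)\to\sup\ell\in\mathbb R\qquad(r\to\infty)\quad\text{for every }\xi\in(0,\infty)^d. \tag{8}$$
We may multiply any $g_j$ by a positive constant, since this only changes $\tilde\Omega$ and adds constants to $a_j$ and $\tilde\Lambda$. We also note that $\|\cdot\|$ is not linear on any open set, because $\Omega$ has rank $d\ge2$.

**Step 1: sending one coordinate to infinity.** Fix $i\ne j$ and let $x(s,t)=se_i+te_j$. Put $R_t=\|g(x(0,t))\|_*$ and
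$$A_t(s)=\Lambda(\|x(s,t)\|)-\Lambda(\|x(0,t)\|),\qquad B_t(s)=\tilde\Lambda(\|g(x(s,t))\|_*)-\tilde\Lambda(R_t).$$
For large $|t|$, Equation (7) gives
$$\ell(x(s,t))-\ell(x(0,t))=A_t(s)-B_t(s)+a_i(s)-a_i(0). \tag{9}$$
As $t\to+\infty$, the left side has a finite limit $L(s)$. This limit is nondecreasing and bounded above in $s$, so it converges as $s\to\infty$.

Expanding the quadratic form gives
$$N_t(s):=\|g(x(s,t))\|_*^2-R_t^2=2\tilde\Omega_{ij}\,g_j(t)\{g_i(s)-g_i(0)\}+H(g_i(s))-H(g_i(0)),$$
where $H$ is a quadratic polynomial, free of $t$, with leading coefficient $\tilde\Omega_{ii}>0$. Let $\omega=\Omega_{ij}/\Omega_{jj}^{1/2}$ and $\tilde\omega=\tilde\Omega_{ij}/\tilde\Omega_{jj}^{1/2}$. As $t\to\pm\infty$ with $s$ fixed,
$$\|x(s,t)\|-\|x(0,t)\|\to\pm\omega s,\qquad \|g(x(s,t))\|_*-R_t\to\pm\tilde\omega\{g_i(s)-g_i(0)\}.$$
The mean value theorem now yields
$$A_t(s)=\begin{cases}\pm\kappa\omega s+o(1),&\kappa<\infty,\\ \Lambda'(\|x(0,t)\|)\{\pm\omega s+o(1)\},&\kappa=\infty,\end{cases} \tag{10}$$
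$$B_t(s)=\begin{cases}\pm\tilde\kappa\tilde\omega\{g_i(s)-g_i(0)\}+o(1),&\tilde\kappa<\infty,\\[2pt] \dfrac{\tilde\Lambda'(R_t)}{2R_t}\,N_t(s)\{1+o(1)\},&\tilde\kappa=\infty.\end{cases} \tag{11}$$

**Step 2: if $\kappa=\infty$, then $\tilde\kappa=\infty$ and every $g_i$ is affine.** Given $i$, choose $j$ with $\Omega_{ij}\ne0$, and let $t\to+\infty$. By (9), $B_t(s)=A_t(s)+O(1)$. By (10), $|B_t(1)|\to\infty$ and $B_t(s)/B_t(1)\to s$. Hence (11) gives $\tilde\kappa=\infty$, $N_t(1)\neq0$ for large $t$, and $N_t(s)/N_t(1)\to s$.

If $\tilde\Omega_{ij}=0$, this makes $H(g_i(s))$ a nonconstant affine function of $s$, although $H$ is bounded below. So $\tilde\Omega_{ij}\ne0$, and the limit reads $g_i(s)-g_i(0)=s\{g_i(1)-g_i(0)\}$.

**Step 3: if $\kappa<\infty$, then $\tilde\kappa<\infty$.** Suppose $\tilde\kappa=\infty$. By (9) and (10), $B_t(s)$ has a finite limit as $t\to+\infty$, for all $i\ne j$. By (11), $\tilde\Omega$ is diagonal, and we rescale it to the identity. Then $N_t(s)=g_i(s)^2-g_i(0)^2$. Since $R_t$ is continuous and tends to infinity, (11) also shows that $\tilde\Lambda'(R)/(2R)\to\gamma\in[0,\infty)$. Thus $\tilde\Lambda(R)=\gamma R^2+o(R^2)$.

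For each $i$, fix some $j\ne i$ and put $\alpha_i=\kappa\omega$. Convergence of $L$ gives
$$a_i(s)=\gamma g_i(s)^2-\alpha_is+O(1)\qquad(s\to\infty). \tag{12}$$
Take $\xi\in(0,\infty)^d$ and $R=\|g(r\xi)\|_*$. Equations (7), (8) and (12) imply
$$\tilde\Lambda(R)-\gamma R^2=r\bigl(\kappa\|\xi\|-\alpha^\top\xi\bigr)+o(r). \tag{13}$$

If $\gamma=0$, then $g_i'(s)\asymp e^{-\alpha_is}$. As $g_i(s)\to\infty$, we have $\alpha_i\le0$, and so $r=O(R)$. Then (13) gives $\tilde\Lambda(R)=O(R)$, contrary to $\tilde\kappa=\infty$.

If $\gamma>0$, then $e^{-\gamma g_i(s)^2}g_i'(s)\asymp e^{-\alpha_is}$. Integrating over $(s,\infty)$ shows that $\alpha_i>0$, whence $\kappa>0$, and that $\gamma g_i(s)^2\sim\alpha_is$. So $R^2=O(r)$ and the left side of (13) is $o(r)$. Then $\kappa\|\xi\|=\alpha^\top\xi$ on $(0,\infty)^d$, which is impossible.

**Step 4: every $g_i$ is convex.** By Steps 2 and 3, only the case $\kappa,\tilde\kappa<\infty$ remains. The right side of (9) is nondecreasing in $s$, and so are its limits as $t\to+\infty$ and $t\to-\infty$. By (10) and (11), these limits sum to $2\{a_i(s)-a_i(0)\}$. Hence $a_i$ is nondecreasing.

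**Step 5: if $\kappa>0$, then $\tilde\kappa>0$ and, for some $c_i\in(0,\infty)$ and $b_i\in\mathbb R$,**
$$a_i(s)\to\log c_i,\qquad g_i(s)=c_i(s-b_i)+o(1)\qquad(s\to\infty). \tag{14}$$
For $\kappa=\infty$ this follows from Step 2. Otherwise $\tilde\kappa<\infty$. Given $i$, choose $j$ with $\Omega_{ij}\neq0$, and put $\alpha=\kappa\omega\ne0$ and $\tilde\alpha=\tilde\kappa\tilde\omega$. Convergence of $L$ says that
$$a_i(s)+\alpha s-\tilde\alpha g_i(s)$$
has a finite limit. Let $c_i=\lim_{s\to\infty} e^{a_i(s)}\in(0,\infty]$.

If $c_i<\infty$, then $\tilde\alpha\ne0$, so $\tilde\kappa>0$ and (14) holds for this $i$. Put $\beta_i=0$.

If $c_i=\infty$, then $g_i(s)/s\to\infty$. A negative $\tilde\alpha$ would give $a_i\to-\infty$. A positive $\tilde\alpha$ would give $g_i'\ge e^{\tilde\alpha g_i/2}$ eventually, so that $g_i$ would explode at a finite point. Hence $\tilde\alpha=0$ and $\alpha<0$. Put $\beta_i=-\alpha>0$.

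In both cases $a_i(s)=\beta_is+O(1)$ and $\log g_i(s)=\beta_is+o(s)$. Suppose $\beta\ne0$. For $\xi\in(0,\infty)^d$ and $R=\|g(r\xi)\|_*$, these estimates, (7) and (8) give
$$\tilde\Lambda(R)=r(\kappa\|\xi\|+\beta^\top\xi)+o(r),\qquad \log R=r\max_i\beta_i\xi_i+o(r).$$
As $R$ is continuous in $r$ and tends to infinity,
$$\frac{\kappa\|\xi\|+\beta^\top\xi}{\max_i\beta_i\xi_i}=\lim_{R\to\infty}\frac{\tilde\Lambda(R)}{\log R},$$
which is free of $\xi$. Then $\|\xi\|$ is linear on an open set where one index attains the maximum, which is impossible. So $\beta=0$, and every $c_i$ is finite.

**Step 6: if $\kappa>0$, then $m\le0$.** Rescale so that all $c_i=1$, and let $E=\{\xi\in(0,\infty)^d:\|\xi\|=1\}$. By (7), (8) and (14), $\tilde\Lambda(\|g(r\xi)\|_*)-\Lambda(r)$ has the same finite limit for all $\xi\in E$. Since $\tilde\kappa>0$,
$$\|g(r\xi)\|_*-\|g(r\xi')\|_*\to0\qquad(\xi,\xi'\in E).$$
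On the other hand, (14) gives
$$\|g(r\xi)\|_*=r\|\xi\|_*-b^\top\tilde\Omega\xi/\|\xi\|_*+o(1).$$
Thus $\|\xi\|_*$ and $b^\top\tilde\Omega\xi$ are constant on $E$. The set $E$ is a relatively open piece of an ellipsoid and lies in no hyperplane, so $b=0$. The convex function $g_i(s)-s$ then tends to zero at $+\infty$ and is therefore nonnegative. Hence $g_i(0)\ge0$, that is, $m_i\le0$.

**Step 7: comparison of opposite tails.** Convexity and $g(m)=0$ give $g(m-t\mathbf 1)\ge-g(m+t\mathbf 1)$. Since $\tilde f$ is even,
$$P^+(X\le m-t\mathbf 1)\ge P^+(X\ge m+t\mathbf 1).$$
Since $w$ is nondecreasing and $f$ is even, it follows that
$$w(m-t\mathbf 1)\ \ge\ w(m+t\mathbf 1)\,\frac{P(X\ge t\mathbf 1+m)}{P(X\ge t\mathbf 1-m)}.$$
If $\kappa>0$, the fraction is at least 1 by Step 6. If $\kappa=0$, then $f(x+m)/f(x-m)\to1$ as $\|x\|\to\infty$, so the fraction tends to 1. Letting $t\to\infty$ gives $\inf w\ge\sup w$. Thus $w$ is constant, and its value is its mean $q$. ∎

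### A.2 Proof of Theorem 2.3

Scale $\psi$ so that $h=1$. By (5), compatibility of $(C,C)$ means that
$$q\,\psi(ct)=\psi(t)-\psi(t+1),\qquad t\ge0, \tag{15}$$
for some $c>0$. By (1) and (4), $Z$ is independent of $X$ exactly when $\psi_+=\psi$, that is, when $c=1$. We use the identity
$$(1-e^{-z})\,\Pi_c(z)=\Pi_c(z/c). \tag{16}$$

**(ii) implies (i).** We have $0<\Pi_c\le1$, and $\Pi_c(z)=O(z^n)$ at zero for every $n$. Also $\alpha>0$, and $\sigma$ gives the same finite mass to every interval $[c^k,c^{k+1})$. So (6) is a finite measure and can be normalized. By (16) and the invariance of $\sigma$, its Laplace transform satisfies
$$\psi(t)-\psi(t+1)=\int e^{-tz}z^{-\alpha}\Pi_c(z/c)\,\sigma(dz)=c^{-\alpha}\psi(ct).$$
Taking $t=0$ gives $\psi(1)=p_0$. Hence $h=1$, and (15) holds with $c>1$.

**(i) implies (ii).** We know that $c\ne1$. If $c<1$, then $\psi(ct)\ge\psi(t)$, and (15) gives both $\psi(t+1)\le p_0\psi(t)$ and $\psi(t/c)\ge q\psi(t)$. These imply
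$$q^np_0\le\psi(c^{-n})\le p_0^{\lfloor c^{-n}\rfloor},$$
which fails for large $n$. Thus $c>1$.

We next prove that $\psi$ is completely monotone. Let $\varepsilon_0,\varepsilon_1,\dots$ be independent uniform variables on $(0,1)$, and let $S=\sum_{k\ge0}c^{-k}\varepsilon_k$, a random series of the kind used by Fabius (1966). Then $0\le S\le M:=c/(c-1)$ and $S=\varepsilon_0+S'/c$, where $S'$ is a copy of $S$ independent of $\varepsilon_0$. Define
$$\Psi(t)=\mathbb E\,\psi(t+S)=\int_t^{t+1}\mathbb E\,\psi(s+S'/c)\,ds.$$
By (15), $\Psi'(t)=-q\Psi(ct)$. Iteration gives
$$(-1)^n\Psi^{(n)}(t)=q^nc^{n(n-1)/2}\Psi(c^nt)\ge0,$$
so $\Psi$ is completely monotone.

To remove the smoothing, consider the operator
$$(\mathcal T\phi)(t)=q\sum_{k\ge0}\phi\{c(t+k)\}$$
on nonnegative functions. It preserves order, and it preserves complete monotonicity when the sum is finite. It maps $\phi(\cdot+a)$ to $(\mathcal T\phi)(\cdot+a/c)$. Telescoping (15) gives $\mathcal T\psi=\psi$. Applying $\mathcal T^n$ to $\psi(\cdot+M)\le\Psi\le\psi$ therefore yields
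$$\psi(t+Mc^{-n})\le(\mathcal T^n\Psi)(t)\le\psi(t).$$
So $\psi$ is a pointwise limit of completely monotone functions and is itself completely monotone. By Bernstein's theorem and $\psi(\infty)=0$, it is the Laplace transform of a law $\mu$ on $(0,\infty)$.

Write $c_*\mu$ for the image of $\mu$ under $z\mapsto cz$. Equation (15) becomes
$$(1-e^{-z})\,\mu=q\,c_*\mu. \tag{17}$$
Define $\alpha$ by $c^{-\alpha}=q$, and put $\sigma=z^\alpha\Pi_c(z)^{-1}\mu$, a locally finite measure. By (16) and (17),
$$c_*\sigma=(z/c)^\alpha\,\Pi_c(z/c)^{-1}\,c_*\mu=\sigma.$$
This proves (ii).

**Uniqueness of $p_0$.** Suppose $(C,C)$ is also compatible at $p_0'=\psi(h')$. Then $(1-e^{-h'z})\mu=q'c'_*\mu$ for some $c'>0$, where $q'=1-p_0'$. Computing $qq'(cc')_*\mu$ from this relation and (17) in the two possible orders gives
$$(1-e^{-z/c'})(1-e^{-h'z})=(1-e^{-h'z/c})(1-e^{-z})$$
on the support of $\mu$. By (6), that support accumulates at zero, so the two entire functions coincide. Their coefficients of $z^2$ give $c'=c$. Their coefficients of $z^3$ then give $1/c+h'=h'/c+1$. Since $c>1$, we get $h'=1$ and $p_0'=p_0$. ∎

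### A.3 Proof of Theorem 3.1

We compare copulas through density ratios, in the spirit of Holland and Wang (1987). Let $\phi$ be a positive continuous density on a product of open intervals. Choose $i\ne j$ and two values $s<s'$ of the $i$th coordinate, and fix all coordinates other than the $i$th and $j$th. Call
$$\rho(t)=\log\phi(s',t)-\log\phi(s,t),$$
a function of the $j$th coordinate, a *section* of $\phi$. Continuously differentiable changes of the margins with nonvanishing derivatives alter a section only by a sign, an additive constant and a monotone change of variable. Monotonicity and boundedness of sections are therefore properties of the copula. We use three facts.

**(F)** Every section of a frailty copula is monotone and bounded. In the coordinates $t_k=\psi^{-1}(u_k)$, the density is $\chi(\sum_kt_k)$, where $\chi(t)=\int z^de^{-tz}\mu(dz)$ is decreasing and log-convex. For $0<a<a'$, the function $\log\chi(a+t)-\log\chi(a'+t)$ is thus nonnegative and nonincreasing on $[0,\infty)$.

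**(G)** Every section of a Gaussian density is affine with slope $-\Omega_{ij}(s'-s)$. It is monotone, and it is unbounded at both ends if $\Omega_{ij}\ne0$.

**(S)** If $\phi$ is a positive smooth density on $\mathbb R^d$ with $\nabla\log\phi\to0$ at infinity, then every section tends to zero at both ends. If all sections were monotone, they would vanish and $\phi$ would be constant. So the copula of $\phi$ is neither Gaussian nor a frailty copula. This applies in particular to Student densities.

Assume now that (2) holds. Each standard family is closed under taking margins, so $K^+$ belongs to the family of $D$.

**Case 1: $C$ is Gaussian.** On the scale of normal scores, $w(x)=\Phi(b^\top x-a)$ for some $a$ and $b$. If $D$ is Gaussian or Student, Theorem 2.2 shows that $w$ is constant.

Otherwise choose $i\neq j$ with $\Omega_{ij}\ne0$, and let $|t|\to\infty$ with $b_jt\ge0$. Along this limit $\log w$ stays bounded. By (G), the corresponding section of $wf/q$ is unbounded, which contradicts (F).

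**Case 2: $C$ is Student with $\nu$ degrees of freedom.** On the Student scale, the conditional distribution formula gives
$$w(x)=T_{\nu+d}\!\left(\frac{b^\top x-a}{(\nu+\|x\|^2)^{1/2}}\right) \tag{18}$$
for some $a$ and $b$, where $T_{\nu+d}$ is the Student distribution function. The argument is bounded and its gradient tends to zero. Hence (S) applies to $\phi=wf/q$, and $D$ must be Student.

Write $\phi(x)=\tilde f(g(x))\prod_kg_k'(x_k)$, where $\tilde f$ is a Student density and the $g_k$ are increasing $C^1$ diffeomorphisms of $\mathbb R$. The sections of both $\phi$ and $\tilde f$ tend to zero, so $g_i'(s')=g_i'(s)$ for all $i$, $s$ and $s'$. Thus $g$ is affine, and $\phi$ is a Student density with some center and scale matrix. Consequently $w(r\xi)/w(-r\xi)=\phi(r\xi)/\phi(-r\xi)\to1$ for all $\xi\neq0$. By (18), $b=0$.

Now $\phi$ is even, so its center is zero. The function $w=q\phi/f$ tends to $1/2$ along rays, so the two centered Student densities have equal degrees of freedom. This gives $w(r\xi)=1/2+O(r^{-2})$. Equation (18) gives
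$$w(r\xi)=\frac12-\frac{a\,T_{\nu+d}'(0)}{r\|\xi\|}+o(r^{-1}).$$
Hence $a=0$ and $w\equiv1/2$.

**Case 3: $C$ is Archimedean with frailty law $\mu$.** By (4), $K^+$ is a frailty copula with the nondegenerate frailty law $(1-e^{-hz})\mu/q$. In particular it is not the independence copula. By (F), (G) and (S), it is neither Gaussian nor Student. So $D$ is Archimedean, with frailty law $\mu_D$ say, and (5) gives
$$(1-e^{-hz})\,\mu=q\,c_*\mu_D .$$
Comparing supports, either both laws live on $\{1,2,\dots\}$ and $c=1$, or both are continuous.

For the logarithmic, Sibuya and geometric laws, the ratio of the masses at $k+1$ and $k$ is a rational function of $k$. In the discrete case, $(1-e^{-h(k+1)})/(1-e^{-hk})-1$ would therefore be rational in $k$. This is impossible, since it is positive and decays exponentially.

In the continuous case, the weight $1-e^{-hz}$ does not affect whether the mean is finite, so the laws are both gamma or both stable. Two gamma laws would give $1-e^{-hz}=Az^\beta e^{\lambda z}$. Letting $z\to\infty$ forces $\beta=\lambda=0$, a contradiction. Two stable laws, with indices $\alpha,\beta\in(0,1)$, would give
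$$e^{-t^\alpha}-e^{-(t+h)^\alpha}=q\,e^{-(ct)^\beta}.$$
The left side is asymptotic to $h\alpha t^{\alpha-1}e^{-t^\alpha}$. Hence $(ct)^\beta=t^\alpha+(1-\alpha)\log t+O(1)$ as $t\to\infty$, which is also impossible. ∎
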